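\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\mc}{\mathcal}
\newcommand{\ox}{\otimes}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rb}{R_{\leftarrow}}
\newcommand{\Rt}{R_{\leftrightarrow}}
\newcommand{\Cb}{C_{\leftarrow}}
\newcommand{\Ct}{C_{\leftrightarrow}}
\newcommand{\Iloc}{I_{\mathrm{loc}}}
\def\A{\mathsf{A}}\def\B{\mathsf{B}}\def\R{\mathsf{R}}
\def\X{\mathsf{X}}\def\Y{\mathsf{Y}}

\title{Two-way enhancement of randomness distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'ia-Patr\'on, Matthews and Winter showed that the back-assisted and two-way assisted randomness distribution capacities of a quantum-classical channel both equal its mutual information, and asked whether these two capacities can ever differ. We show that they can, by almost as much as the dimension allows. For all large $N$ there are entanglement-breaking channels of dimension at most $N$ with back-assisted capacity at most $1/\log N$ and two-way capacity $\log N-O(\log\log N)$. Others have the same gap between the two-way capacity and the mutual information. If the dimension is unrestricted, any four non-negative numbers in non-decreasing order are, to arbitrary accuracy, the classical capacity, these two randomness capacities and the mutual information of a single entanglement-breaking channel. The proofs rest on two new single-letter upper bounds for entanglement-breaking channels. For communication, with auxiliary forward bits subtracted from the rate, we show that the back-assisted and two-way capacities of every finite-dimensional channel are equal.
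\end{abstract}

\section{Summary}

Suppose that Alice and Bob want shared randomness, and that every auxiliary bit they exchange is deducted from their yield. Alice already has a channel to Bob, so an auxiliary link in the same direction seems to offer little. Without feedback it offers nothing. Can it help once Bob is also allowed to talk?

This question comes from Garc\'ia-Patr\'on, Matthews and Winter \cite{GMW}. They defined the randomness distribution capacities $R,R_{\rightarrow},\Rb,\Rt$ of a quantum operation $\mc E$ with no, forward, back and two-way classical assistance, along with communication capacities $C,C_{\rightarrow},\Cb,\Ct$. Writing $I$ for the mutual information of $\mc E$, they proved
\begin{equation}\label{known}
C=R=C_{\rightarrow}=R_{\rightarrow}\le\Cb\le\Rb\le\Rt\le I,
\qquad \Cb\le\Ct\le\Rt .
\end{equation}
Their main theorem is that $\Rb=\Rt=I$ for quantum-classical (qc) operations, which shows that $\Rb$ can exceed every communication capacity in (\ref{known}). They obtained the same equalities for classical-quantum (cq) operations, and left open whether $\Rb<\Rt$ is possible.

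Both classes are entanglement-breaking (EB). We answer the open question within the EB class, and determine the closure of the set of values that all nine quantities can jointly take there. Figure~\ref{fig} collects the relations.

\begin{figure}[h]
\[
C=R=C_{\rightarrow}=R_{\rightarrow}
\;\stackrel{(a)}{\le}\;\Cb\;\stackrel{(b)}{=}\;\Ct
\;\stackrel{(c)}{\le}\;\Rb
\;\stackrel{(d)}{\le}\;\Rt
\;\stackrel{(e)}{\le}\;I
\]
\caption{The capacities of any operation form a single chain. Equality (b) is Theorem~\ref{thm:C}. Inequality (a) can be strict \cite{SS}, but not for EB operations \cite{BN}. Strictness of (c) is due to \cite{GMW}. Theorem~\ref{thm:gap} gives nearly maximal gaps in (d) and (e). By Theorem~\ref{thm:cone}, the gaps in (c), (d) and (e) can be prescribed independently, to any accuracy.}
\label{fig}
\end{figure}

For communication, forward assistance remains useless in the presence of feedback. This was shown for EB operations in \cite{GMW}, and in Section~\ref{sec:C} we remove that restriction.

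\begin{theorem}\label{thm:C}
For any operation $\mc E$, $\Cb(\mc E)=\Ct(\mc E)$.
\end{theorem}

To separate the randomness capacities we need upper bounds that can lie far below $I$. An EB operation measures its input and prepares a state depending on the outcome. In Section~\ref{sec:def} we attach two quantities to such a presentation: $\kappa$ measures how much Alice can bias the outcome, and $\beta_s$ how much Bob can learn about it by measuring. In Section~\ref{sec:back} we prove

\begin{theorem}\label{thm:back}
For any presentation of an EB operation $\mc E$ and any $s>0$,
\[
\Rb(\mc E)\le(\kappa+\beta_s)/s .
\]
\end{theorem}

Section~\ref{sec:two} gives a two-way bound. It involves the information $\Iloc$ about a label $W$ that is accessible by local operations and classical communication (LOCC).

\begin{theorem}\label{thm:two}
Let $\mc E^{\X\to\Y}=\sum_w\mc E_w$ be a finite sum of EB completely positive maps. For a pure state $\psi_{\R\X}$ put $\omega=\sum_w\proj{w}\ox\mc E_w(\psi)$. Then
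\[
\Rt(\mc E)\le\sup_\psi\,\{I(\R:\Y|W)_\omega+\Iloc(\omega)\}.
\]
\end{theorem}

A sum with one term recovers $\Rt\le I$ for EB operations. In Subsection~\ref{sec:tight} we show that the value $I$ is attained on a class containing both the qc and the cq operations.

\begin{proposition}\label{prop:tight}
Let $\mc E(\rho)=\sum_{g,w}\tr(E_{g,w}\rho)\proj g\ox\sigma_{g,w}$ for a POVM $\{E_{g,w}\}$ and states $\sigma_{g,w}$. Suppose that $I(\mc E)$ is attained by a purification of a state $\rho_*$ with $E_{g,w}\rho_*E_{g,w'}=0$ for all $g$ and $w\ne w'$. Then $\Rt(\mc E)=I(\mc E)$.
\end{proposition}

Our main results are the next two theorems, proved in Subsections~\ref{sec:family}--\ref{sec:cone}. The operation $\mc T$ exhibits the enhancement named in the title.

\begin{theorem}\label{thm:gap}
For all sufficiently large $N$ there are EB operations $\mc T$ and $\mc H$, with input and output dimensions at most $N$, such that
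\begin{align*}
\Rb(\mc T)&\le 1/\log N, & \Rt(\mc T)=I(\mc T)&\ge\log N-O(\log\log N),\\
\Rt(\mc H)&\le 1/\log N, & I(\mc H)&\ge\log N-O(\log\log N).
\end{align*}
For any operation with input dimension at most $N$, no two quantities in (\ref{known}) differ by more than $\log N$.
\end{theorem}

\begin{theorem}\label{thm:cone}
As $\mc E$ ranges over EB operations of all finite dimensions, the closure of the set of quadruples $(C(\mc E),\Rb(\mc E),\Rt(\mc E),I(\mc E))$ is
\[
\{(x_0,x_1,x_2,x_3):0\le x_0\le x_1\le x_2\le x_3\}.
\]
\end{theorem}

The closure is needed, since $C=0$ forces $I=0$. These two theorems use randomly chosen measurements. Subsection~\ref{sec:example} gives an explicit separation.

\begin{proposition}\label{prop:eg}
For every prime power $d\ge4$ there is an explicit EB operation $\mc F_d$, with input dimension $d^2$, such that $\Rb(\mc F_d)<2$ and $\Rt(\mc F_d)=I(\mc F_d)=\log d$. The two-way capacity is attained without error by a protocol that uses the channel once.
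\end{proposition}

\subsection{Previous work}

The classical theory of shared randomness is due to Ahlswede and Csisz\'ar \cite{AC}. Devetak and Winter \cite{DW04} treated one-way distillation from a fixed quantum state. For a cq state they found the Holevo information in one direction and the accessible information in the other. Information locking \cite{DHLST,HLSW,FHS} can put these far apart, and $\mc T$ exploits this asymmetry. It does not by itself separate channel capacities, because Alice chooses the inputs: every cq channel has $\Rb=\Rt$. We weaken her control by measuring the input in a random basis disclosed to Bob, a device familiar from \cite{BDSS,SS,GMW}. Theorem~\ref{thm:back} shows that her remaining control cannot undo the locking, even when used adaptively.

Lami, Regula, Wang and Wilde \cite{LRWW} gave upper bounds on two-way distillation from states. Wilde \cite{Wilde} recently showed that two rounds beat one-way distillation for all nontrivial qubit isotropic states. The proof of Proposition~\ref{prop:tight} uses the same pattern of two successive decodings. Upper bounds for feedback-assisted transmission over channels appear in \cite{DQSW,DKQ,Wilde}. We know of no earlier separation of the channel capacities $\Rb$ and $\Rt$.

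The operation $\mc H$ is related to data hiding with separable states \cite{DLT,ML}. The proof of Theorem~\ref{thm:two} combines the step-by-step argument for $\Rt\le I$ in \cite{GMW} with an idea from \cite{DLT}: separable side resources cannot help an LOCC measurement, because the parties could prepare them. The multiplicativity used for Theorem~\ref{thm:back} is an elementary relative of King's theorem \cite{King}. The measurements in our examples are those of Fawzi, Hayden and Sen \cite{FHS}.

\section{Definitions}\label{sec:def}

All systems are finite-dimensional, logarithms are to base two, and $[u]=\{1,\dots,u\}$. We write $D(\cdot\|\cdot)$ for relative entropy and $x_+=\max(x,0)$. An operation is a completely positive trace-preserving map. A completely positive map is {\bf entanglement-breaking} if it has the form $\rho\mapsto\sum_v\tr(E_v\rho)\sigma_v$ with $E_v\ge0$ and states $\sigma_v$.

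The {\bf mutual information} $I(\mc E)$ is the largest value of $I(\R:\Y)$ obtainable by applying $\mc E^{\X\to\Y}$ to a state of $\R\X$. Restricting to classical $\R$ gives the {\bf Holevo information} $\chi(\mc E)\le C(\mc E)$. We use that $I$ is additive under tensor products \cite{AdC}, and that for EB operations $\chi$ is additive and equals $C$ \cite{Shor}.

\subsection{Protocols}

We follow \cite{GMW}. In a {\bf randomness distribution protocol (RDP)}, Alice and Bob start in a product state and perform finitely many steps. A step is a use of $\mc E$ or a noiseless classical message. Arbitrary local processing, with quantum memory, is allowed between steps. The protocol is {\bf back-assisted} if all messages go from Bob to Alice.

Let $n$ be the number of channel uses and $Z$ the list of all messages, with alphabet $\mc A_Z$. Alice and Bob output $J$ and $K$ in an alphabet of size at most $2^{cn}$, where $c$ depends only on the channel. The protocol is {\bf $\epsilon$-good} if $\Pr(J\ne K)\le\epsilon$, and its {\bf net rate} is $(H(K)-\log|\mc A_Z|)/n$.

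In a {\bf communication protocol}, Alice is given a message $M$ from a set $\mc A_M$ of size at most $2^{cn}$, and Bob outputs $\hat M$. It is $\epsilon$-good if every message has error probability at most $\epsilon$. Its net rate is $(\log|\mc A_M|-\log|\mc A_F|)/n$, where $F$ lists only the forward auxiliary messages.

Each capacity is the supremum of those $r$ such that, for all $\epsilon>0$ and all large $n$, some $\epsilon$-good protocol of the relevant kind has net rate at least $r$. By Fano's inequality, every $\epsilon$-good RDP satisfies
\begin{equation}\label{basic}
H(K)-\log|\mc A_Z|\le H(K|Z)\le I(J:K|Z)+\epsilon cn+1 .
\end{equation}
Thus an upper bound on $I(J:K|Z)/n$ for all protocols of a given kind bounds the corresponding capacity.

\subsection{Presentations and local information}

\begin{definition}
A {\bf presentation} of an EB operation is an expression
\[
\mc E(\rho)=\sum_g p(g)\proj g\ox\sum_w\tr(E_{w|g}\rho)\,\sigma_{g,w},
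\]
together with a strictly positive distribution $q(w)$. Here $p$ is the distribution of the {\bf flag} $g$, each $\{E_{w|g}\}_w$ is a POVM, and the $\sigma_{g,w}$ are states. Put $\tau_g=\sum_wq(w)\sigma_{g,w}$, and let $\gamma_s(g)$ be the least constant such that
\begin{equation}\label{gamma}
\sum_wq(w)(\tr\Lambda\sigma_{g,w})^{1+s}\le\gamma_s(g)(\tr\Lambda\tau_g)^{1+s}
\quad\text{for all }\Lambda\ge0 .
\end{equation}
We define
\[
\kappa=\max_\rho\sum_gp(g)\,D\big((\tr E_{w|g}\rho)_w\,\big\|\,q\big),
\qquad
\beta_s=\sum_gp(g)\log\gamma_s(g).
\]
\end{definition}

Every EB operation has a presentation with a constant flag. Since $\chi(\mc E)\le\max_\rho D(\mc E(\rho)\|\tau)$ for any state $\tau$, the choice $\tau=\sum_gp(g)\proj g\ox\tau_g$ and data processing give
\begin{equation}\label{Ckappa}
C(\mc E)\le\kappa .
\end{equation}

For a state $\omega$ of a classical label $W$ and systems $\R\Y$, the {\bf locally accessible information} $\Iloc(\omega)$ is the supremum of $I(W:T)$ over outcomes $T$ of finite LOCC measurements, with Alice holding $\R$ and Bob holding $\Y$.

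\section{Back-assisted and two-way communication capacities}\label{sec:C}

Here we prove Theorem~\ref{thm:C}, by sending the auxiliary forward messages through $\mc E$ itself. If $\Cb=0$ then $\chi=0$, so $\mc E$ is constant and $\Ct\le I=0$. Suppose then, for a contradiction, that $0<\Cb<r<\Ct$.

Take a two-way protocol whose net rate exceeds $r$ by a fixed margin, with $\epsilon$ small and $n$ large. For a uniform message, Fano's inequality gives
\[
I(M:\hat M)\ge\log|\mc A_M|-\epsilon cn-1\ge nr+H(F),
\]
where $F=(F_1,\dots,F_m)$ in temporal order. Fix this protocol, a rate $0<r'<\Cb$ and a small $\delta>0$.

Run $\ell$ copies in lockstep. Their messages are the letters of a code word from a random code book with independent uniform entries, encoding $\lfloor\ell(nr+H(F)-\delta)\rfloor$ bits. The copies form a memoryless classical channel from $M$ to $\hat M$. By Shannon's theorem, the decoding error averaged over code books and code words tends to zero as $\ell\to\infty$.

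Under this same average the runs are independent and identically distributed. Given the earlier forward messages, the $\ell$ values of $F_j$ can therefore be compressed to $\ell(H(F_j|F_1\dots F_{j-1})+\delta)$ bits with vanishing error. Pause the runs and deliver these bits by a back-assisted code of rate $r'$, acting on fresh systems. The modified runs behave exactly as the original ones until a compression or a delivery fails. As $m$ is fixed, this has vanishing probability.

Fixing a good code book and discarding its worse half gives a back-assisted protocol with vanishing worst-case error. It uses the channel $\ell(n+(H(F)+m\delta)/r')+O(1)$ times. Other block lengths are covered by wasting $O(1)$ uses. Letting $\ell\to\infty$, $\delta\to0$ and $r'\to\Cb$, we find
\[
\Cb\ge\frac{nr+H(F)}{n+H(F)/\Cb}.
\]
This rearranges to $\Cb\ge r$, a contradiction.

\section{Back-assisted upper bound}\label{sec:back}

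This section proves Theorem~\ref{thm:back}. Tensor products of operations are given the product presentation.

\begin{lemma}\label{lem:sub}
We have $\gamma_s(g_1,g_2)\le\gamma_s(g_1)\gamma_s(g_2)$. Both $\beta_s$ and $\kappa$ are subadditive under tensor products.
\end{lemma}

\begin{proof}
Let $\Lambda\ge0$ act on both outputs. For each $w_2$, apply (\ref{gamma}) to the positive operator $\tr_2[\Lambda(1\ox\sigma_{g_2,w_2})]$. This carries out the sum over $w_1$, replacing $\sigma_{g_1,w_1}$ by $\tau_{g_1}$ at the cost of a factor $\gamma_s(g_1)$. Then apply (\ref{gamma}) to $\tr_1[\Lambda(\tau_{g_1}\ox1)]$ to sum over $w_2$. This proves the claims about $\gamma_s$ and $\beta_s$.

For $\kappa$, use the chain rule for relative entropy. The term for $w_1$ averages to at most $\kappa_1$. The state of the second input given $(g_1,w_1)$ does not depend on $g_2$, so the term for $w_2$ averages to at most $\kappa_2$.
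\end{proof}

Consider a back-assisted RDP. In the rest of this section $g$ and $w$ denote the strings of flags and outcomes of all $n$ uses, and $p(g)$, $q(w)$, $\sigma_{g,w}$, $\tau_g$ denote the corresponding products.

Once $z$, $g$ and $w$ are fixed, every step acts as a product of completely positive maps on the two laboratories. The joint distribution therefore factorises:
\begin{equation}\label{factor}
P(j,k,z,g,w)=p(g)\,\alpha(j,w|z,g)\,\tr\Lambda_{k,z|g}\sigma_{g,w}.
\end{equation}
Here $\alpha(\cdot|z,g)$ is the distribution obtained by running Alice's operations alone, feeding her the messages $z$ and measuring her $i$th input with $\{E_{\cdot|g_i}\}$. For each $g$, Bob's operations combine to a POVM $\{\Lambda_{k,z|g}\}_{k,z}$ on the $n$ quantum outputs. This is where we use that he receives no auxiliary messages.

Let $Q$ be (\ref{factor}) with $\tau_g$ in place of $\sigma_{g,w}$. It is a probability distribution, since it describes the same protocol run over a constant channel. Summing $\alpha(j,w|z,g)$ over $w$ traces out the inputs and removes the dependence on $g$. Hence $J$ and $K$ are independent given $Z$ under $Q$, and
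\begin{equation}\label{IL}
I(J:K|Z)_P\le D(P_{JKZ}\|Q_{JKZ})\le D(P\|Q)=\Ex_P\log L,
\qquad
L=\frac{\tr\Lambda_{k,z|g}\sigma_{g,w}}{\tr\Lambda_{k,z|g}\tau_g}.
\end{equation}
The denominator is positive on the support of $P$ because $q>0$.

To bound the expectation, put $\Gamma=\prod_i\gamma_s(g_i)$ and
\[
\Omega=\frac{\sum_j\alpha(j,w|z,g)}{q(w)}=\prod_{i=1}^n\frac{\tr E_{w_i|g_i}\rho_i}{q(w_i)},
\]
where $\rho_i$ is the state of the $i$th input given all earlier messages, flags and outcomes. Given this history, $(g_i,w_i)$ has distribution $p(g_i)\tr E_{w_i|g_i}\rho_i$ under $P$. It follows that
\[
\Ex_P\log\Omega\le n\kappa,\qquad \Ex_P\log\Gamma=n\beta_s .
\]
Dividing by $\Omega$ cancels Alice's factor in (\ref{factor}). Omitting terms with $\tr\Lambda_{k,z|g}\tau_g=0$, we obtain
\[
\Ex_P\frac{L^s}{\Gamma\Omega}
\le\sum_{g,k,z}p(g)\,\tr(\Lambda_{k,z|g}\tau_g)\,\frac1\Gamma\sum_wq(w)L^{1+s}
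\stackrel{(a)}{\le}\sum_{g,k,z}p(g)\tr\Lambda_{k,z|g}\tau_g
\stackrel{(b)}{=}1,
\]
where (a) is Lemma~\ref{lem:sub} and (b) is the normalisation of Bob's POVM. Jensen's inequality now gives $s\,\Ex_P\log L\le n(\kappa+\beta_s)$. With (\ref{basic}) and (\ref{IL}), this proves the theorem.

\section{Two-way upper bound}\label{sec:two}

We turn to Theorem~\ref{thm:two}. Regard each use of $\mc E$ as the instrument $\{\mc E_w\}$, whose outcome $W_i$ is shown to neither party. For any two-way RDP,
\begin{equation}\label{split}
I(J:K|Z)\le I(JW^n:K|Z)=I(J:K|ZW^n)+I(W^n:K|Z).
\end{equation}
Let $V_i$ consist of $W^{i-1}$ and all messages sent before the $i$th use. Just before that use, given $V_i=v$, let $\rho^v_{\A\X\B}$ be the state of Alice's memory, the input and Bob's memory. It is separable between $\A\X$ and $\B$, because every $\mc E_w$ is EB. Let $\psi^v_{\R\X}$ purify $\rho^v_\X$, and let $\omega^v$ be the associated state in the theorem. Every extension of $\rho^v_\X$ can be obtained from $\psi^v$ by an operation on $\R$.

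For the first term of (\ref{split}), follow the mutual information between the laboratories, conditioned on the record $V$ of all messages and outcomes so far. It starts at zero, and local processing cannot increase it. Nor can a message. Indeed, if Alice turns $\A$ into $\A'$ and a message $Z'$, then
\[
I(\A':\B|VZ')\le I(\A'Z':\B|V)\le I(\A:\B|V),
\]
and likewise for Bob. At the $i$th channel use, given $V_i=v$,
\begin{align*}
I(\A:\B\Y|W_i)&=I(\A:\B|W_i)+I(\A:\Y|\B W_i)\\
&\stackrel{(a)}{\le} I(\A W_i:\B)+I(\A\B:\Y|W_i)\\
&\stackrel{(b)}{\le} I(\A\X:\B)_{\rho^v}+I(\R:\Y|W)_{\omega^v},
\end{align*}
where (a) is the chain rule and (b) is data processing in each term. Adding the increments gives
\begin{equation}\label{first}
I(J:K|ZW^n)\le\sum_i\Ex\, I(\R:\Y|W)_{\omega^{V_i}} .
\end{equation}

For the second term, the chain rule gives
\[
I(W^n:K|Z)=\sum_iI(W_i:K|ZV_i)\le\sum_iI(W_i:KZ|V_i).
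\]
Fix $i$ and $v$. We claim that an LOCC measurement on $\omega^v$ produces $(K,Z)$ with the correct joint distribution with $W_i$. Write $\rho^v=\sum_\lambda\pi_\lambda\,\rho^\lambda_{\A\X}\ox\rho^\lambda_\B$. By acting on $\R$, Alice can turn $\psi^v$ into $\sum_\lambda\pi_\lambda\proj\lambda\ox\rho^\lambda_{\A\X}$. She announces $\lambda$, and Bob prepares $\rho^\lambda_\B$. These actions do not involve $\X$, so they can equally be performed after the instrument, on $\omega^v$.

The parties then finish the protocol. Each later use of $\mc E$ is itself LOCC: Alice measures the input and tells Bob which state to prepare. This proves the claim, and so
\begin{equation}\label{second}
I(W^n:K|Z)\le\sum_i\Ex\,\Iloc(\omega^{V_i}).
\end{equation}
The theorem follows from (\ref{basic}) and (\ref{split})--(\ref{second}).

\section{Quantum separations}

We first identify operations whose two-way capacity is $I$, and then construct the separations.

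\subsection{Operations with $\Rt=I$}\label{sec:tight}

To prove Proposition~\ref{prop:tight} we use the Slepian--Wolf theorem with quantum side information \cite{DW03}. For $n$ independent copies of a classical variable $U$ and a quantum system $\mathsf S$, a message of $nH(U|\mathsf S)+o(n)$ bits computed from $U^n$ lets the holder of $\mathsf S^n$ recover $U^n$ with vanishing error.

Alice uses a purification of $\rho_*$ for each of $n$ channel uses. Given the outcome $(g,w)$ of a use, her reference system $\R$ is in a state proportional to $(\sqrt{\rho_*}E_{g,w}\sqrt{\rho_*})^T$. For fixed $g$, these states are mutually orthogonal by hypothesis.

Bob sends $nH(G|\R)+o(n)$ bits and Alice decodes $G^n$. By the gentle measurement lemma \cite{Winter}, she can do so with vanishing average disturbance to her states. She then reads off $W^n$ and sends $nH(W|\Y)+o(n)$ bits, from which Bob decodes it. Both output their versions of $(G^n,W^n)$. The net rate tends to
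\begin{align*}
H(GW)-H(G|\R)-H(W|\Y)&=I(G:\R)+I(W:\Y|G)\\
&\ge I(G:\R)+I(\R:\Y|G)=I(\mc E).
\end{align*}
We used that $\Y$ contains $G$, and that $\R$ and $\Y$ are independent given $(G,W)$. The converse is in (\ref{known}).

Taking $w$ constant gives the qc operations. Taking $g$ constant and $\rho_*$ diagonal gives the cq operations.

\subsection{Family of examples}\label{sec:family}

We need the metric uncertainty relations of \cite[Theorem 2.5]{FHS} in the following form. We recall the short argument for our choice of parameters.

\begin{lemma}[Fawzi, Hayden and Sen]\label{lem:FHS}
For $0<\eta<1$ there is an integer $\theta=\theta(\eta)=O(\eta^{-3})$ with this property. For every $u\ge2$ there are $\theta$ projective measurements $\{P_{x|y}\}_{x\in[u]}$, $y\in[\theta]$, on $\mathbb C^{u\theta}$, with all projectors of rank $\theta$, such that for every state $\rho$
\begin{equation}\label{metric}
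\frac1{2\theta}\sum_{y,x}\Big|\tr P_{x|y}\rho-\frac1u\Big|\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
Rotate one such measurement by $\theta$ independent Haar unitaries, and fix a unit vector. Each outcome probability has mean $1/u$ and variance at most $1/(u^2\theta)$, so the left side has mean at most $1/(2\sqrt\theta)$. It is an average of $1$-Lipschitz functions of $\theta$ independent uniform unit vectors. By L\'evy's lemma each is sub-Gaussian with variance parameter $O(1/(u\theta))$. Thus the average exceeds its mean by $\eta/3$ with probability at most $\exp(-c_0u\theta^2\eta^2)$, for a universal $c_0>0$.

The sphere has an $\eta/3$-net with at most $(7/\eta)^{2u\theta}$ points. If $\theta$ is a large enough constant times $\eta^{-3}$, a union bound and the Lipschitz property give (\ref{metric}) for all pure states. Convexity gives it for mixed states.
\end{proof}

Call such a family {\bf $\eta$-hiding}. For uniform $(x,y)$, the random variable $\mu=u\tr P_{x|y}\rho$ then satisfies
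\begin{equation}\label{mu}
0\le\mu\le u,\qquad\Ex\mu=1,\qquad\Ex(1-\mu)_+\le\eta .
\end{equation}
Any random variable satisfying (\ref{mu}) with $u\ge2$ obeys
\begin{equation}\label{moments}
\Ex\,\mu\log\mu\le2\eta\log u,\qquad\log\Ex\,\mu^{1+s}\le3\eta u^s .
\end{equation}
To see this, note that $\Ex(\mu-1)_+=\Ex(1-\mu)_+$. Bounding each convex function by its chord on $[1,u]$ gives, for all $\mu\in[0,u]$,
\[
\mu\log\mu\le2(\mu-1)_+\log u,\qquad \mu^{1+s}\le1+2u^s(\mu-1)_+ .
\]
Take expectations and use $\log(1+x)\le3x/2$ for $x\ge0$.

Fix $d\ge2$ and $\eta,\zeta\in(0,1)$, and put $a=\theta(\eta)$ and $b=\theta(\zeta)$. Let $g\in[a]$, $h\in[b]$ and $m\in[d]$. Choose
\begin{itemize}
\item an $\eta$-hiding family $\{P_{h,m|g}\}$ on $\mathbb C^{abd}$, with $bd$ outcomes;
\item a $\zeta$-hiding family $\{P'_{m|h}\}$ on $\mathbb C^{bd}$, with $d$ outcomes;
\item a $\zeta$-hiding family $\{P''_{g,m|h}\}$ on $\mathbb C^{abd}$, with $ad$ outcomes.
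\end{itemize}
Define three EB operations:
\begin{align*}
\mc Q(\rho)&=\frac1b\sum_{h,m}\tr(P'_{m|h}\rho)\,\proj h\ox\proj m,\\
\mc T(\rho)&=\frac1a\sum_{g,h,m}\tr(P_{h,m|g}\rho)\,\proj g\ox\frac{P'_{m|h}}b,\\
\mc H(\rho)&=\frac1a\sum_{g,h,m}\tr(P_{h,m|g}\rho)\,\frac{P''_{g,m|h}}b .
\end{align*}

Suppose that Alice inputs half of a maximally entangled state. With $\mc Q$, Bob returns $h$ and Alice finds $m$ by the complex conjugate measurement, as in \cite{GMW}. With $\mc T$, Bob returns $g$ and Alice finds $(h,m)$ in the same way. She sends $h$, and Bob finds $m$ by measuring $\{P'_{\cdot|h}\}$. They now share the uniform triple $(g,h,m)$ at a cost of $\log ab$ bits. Both protocols have net rate $\log d$ and no error.

These rates equal the mutual informations. For $\mc Q$, the flag $h$ is independent of $\R$ and the rest of the output is classical with $d$ values. For $\mc T$, let $\Y'$ be the quantum part of the output. For any input, $g$ is independent of $\R$. Conditioning also on $(h,m)$ shows that $H(\Y'|\R G)\ge\log b$, so $I(\R:\Y'|G)\le\log d$. Hence
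\begin{equation}\label{values}
\Rb(\mc Q)=I(\mc Q)=\Rt(\mc T)=I(\mc T)=\log d .
\end{equation}

With $\mc H$, Alice needs $g$ to read $h$, while Bob needs $h$ to read $g$. Their joint state has maximally mixed marginals and is a mixture of $abd$ states of rank $ab$. Therefore
\begin{equation}\label{IH}
I(\mc H)\ge2\log(abd)-\log(a^2b^2d)=\log d .
\end{equation}

We present $\mc Q$ with flag $h$ and outcome $m$, $\mc T$ with flag $g$ and outcome $(h,m)$, and $\mc H$ with a constant flag and outcome $(g,h,m)$. In each case $q$ is uniform and $\tau$ is maximally mixed. The quantity maximised in $\kappa$ is $\Ex\mu\log\mu$ for the input family. For $\mc T$ and $\mc H$, the ratio $\tr\Lambda\sigma/\tr\Lambda\tau$ is the variable $\mu$ of the output family in the state $\Lambda/\tr\Lambda$. For $\mc Q$ that ratio has mean one and is at most $d$. So (\ref{moments}) yields
\begin{equation}\label{params}
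\begin{aligned}
\mc Q&:&\kappa&\le2\zeta\log d,&\beta_s&\le s\log d,\\
\mc T,\mc H&:&\kappa&\le2\eta\log(bd),&\beta_s&\le3\zeta(ad)^s .
\end{aligned}
\end{equation}

The next lemma limits what interaction can extract from $\mc H$, even alongside another EB channel.

\begin{lemma}\label{lem:H}
For every EB operation $\mc F$,
\[
\Rt(\mc F\ox\mc H)\le I(\mc F)+4(\eta+\zeta)\log(abd).
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:two} to the maps $\mc F\ox\mc H_w$, where $\mc H_w$ is the term $w=(g,h,m)$ of $\mc H$. Given $w$, the output of $\mc H$ is a fixed state, so $I(\R:\Y|W)\le I(\mc F)$.

To bound $\Iloc$, refine an LOCC measurement so that its POVM elements are products $S\ox S'$ across $\R:\Y$. Write $\mc F(\rho)=\sum_v\tr(E_v\rho)\sigma_v$, and append $v$ to the measurement outcome. Neither change decreases the information about $W$. For the resulting outcome $t$, define positive operators on the input and output of $\mc H$ by
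\[
\xi_t=\tr_{\R\X_{\mc F}}[(S\ox E_v\ox1)\psi],\qquad
\Lambda_t=\tr_{\Y_{\mc F}}[S'(\sigma_v\ox1)].
\]
Discard outcomes for which either vanishes, and set
\[
\mu_t(w)=bd\,\frac{\tr P_{h,m|g}\xi_t}{\tr\xi_t},\qquad
\nu_t(w)=ad\,\frac{\tr P''_{g,m|h}\Lambda_t}{\tr\Lambda_t},\qquad
Q(t)=\frac{\tr\xi_t\,\tr\Lambda_t}{abd}.
\]
Then $Q$ is a distribution: it is the law of $t$ when the output of $\mc H$ is replaced by the maximally mixed state. With $q$ uniform, the true joint law is
\[
P(t,w)=\frac{\tr(P_{h,m|g}\xi_t)\,\tr(P''_{g,m|h}\Lambda_t)}{ab}
=Q(t)\,q(w)\,\mu_t(w)\nu_t(w).
\]
Thus under $Q\times q$ the variable $\mu\nu$ has mean one, and it is at most $(abd)^2$. For non-negative numbers,
\[
1-\mu\nu\le1-\min(\mu,1)\min(\nu,1)\le(1-\mu)_++(1-\nu)_+ .
\]
Applying (\ref{mu}) for each $t$ gives $\Ex(1-\mu\nu)_+\le\eta+\zeta$. Hence, by (\ref{moments}),
\[
I(W:T)\le D(P\|Q\times q)=\Ex\,\mu\nu\log(\mu\nu)\le4(\eta+\zeta)\log(abd).\qedhere
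\]
\end{proof}

\subsection{Nearly maximal gaps}

We can now prove Theorem~\ref{thm:gap}. Take $\eta=\zeta=1/(8\log^3N)$, so that $a=b=O(\log^9N)$. Put $d=\lfloor N/(ab)\rfloor$. The operations $\mc T$ and $\mc H$ have input and output dimension $abd\le N$, and $\log d=\log N-O(\log\log N)$. The lower bounds follow from (\ref{values}) and (\ref{IH}).

With $s=1/\log N$ we have $(ad)^s\le2$. Theorem~\ref{thm:back} and (\ref{params}) give
\[
\Rb(\mc T)\le(2\eta\log N+6\eta)\log N\le1/\log N .
\]
Lemma~\ref{lem:H} with trivial $\mc F$ gives $\Rt(\mc H)\le8\eta\log N\le1/\log N$.

The last assertion follows from the standard bound $I\le\chi+\log N$. To check it, take an optimal pure input with $\dim\R=N$. Applying a uniformly random one of $N$ phase unitaries, labelled $U$, turns $\R$ into a classical system $\R'$. Then $I(\R:\Y)=I(\R'U:\Y)\le I(\R':\Y)+\log N\le\chi+\log N$. This completes the proof.

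The example also shows that $\Rb$ is far from additive. Let $\mc M_b$ be the noiseless classical channel on $b$ symbols. Then $\Rb(\mc T)+\Rb(\mc M_b)=O(\log\log N)$. But Alice can send each $h$ through the next use of $\mc M_b$, so $\Rb(\mc T\ox\mc M_b)\ge\log(bd)=\log N-O(\log\log N)$.

\subsection{Prescribing all the capacities}\label{sec:cone}

One inclusion in Theorem~\ref{thm:cone} is (\ref{known}). For the other, fix $0\le x_0\le x_1\le x_2\le x_3$ and $\delta>0$. Choose $d\ge2$ with $\log d\ge x_3$, and put $s=(2\log d)/\delta$. In the construction above take
\[
\zeta=\eta\,(ad)^{-s},
\]
and let $\eta\to0$ with $d$ and $s$ fixed. Both $\log a$ and $\log b$ are then $O(\log(1/\eta))$. Consequently the values of $\kappa$ for $\mc Q,\mc T,\mc H$, the values of $\beta_s$ for $\mc T,\mc H$, and the error term in Lemma~\ref{lem:H} are all $o(1)$. The channel $\mc M_d$, presented with a constant flag and uniform $q$, has $\kappa=\log d$ and $\beta_s\le s\log d$.

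For a presented operation $\mc N$ and $t\in[0,1]$, define $\mc N^{[t]}$ as follows. Add to the flag an independent bit that equals one with probability $t$, and replace $\sigma_{g,w}$ by $\tau_g$ when that bit is zero. This leaves $\kappa$ unchanged and multiplies $\beta_s$, $\chi$ and $I$ by $t$. Bob can simulate $\mc N^{[t]}$ locally from the output of $\mc N$. Set
\[
\mc F=\mc M_d^{[t_0]}\ox\mc Q^{[t_1]}\ox\mc T^{[t_2]},\qquad
\mc E=\mc F\ox\mc H^{[t_3]},
\]
where
\[
t_0=\frac{x_0}{\log d},\quad t_1=\frac{x_1-x_0}{\log d},\quad
t_2=\frac{x_2-x_1}{\log d},\quad t_3=\frac{x_3-x_2}{I(\mc H)} .
\]
All four lie in $[0,1]$, the last by (\ref{IH}). Additivity of $I$ and (\ref{values}) give $I(\mc F)=x_2$ and $I(\mc E)=x_3$. Additivity of $\chi$ and (\ref{Ckappa}) give $C(\mc E)=x_0+o(1)$.

By Theorem~\ref{thm:back} and Lemma~\ref{lem:sub},
\[
\Rb(\mc E)\le\frac{\log d+s(t_0+t_1)\log d+o(1)}s=x_1+\frac\delta2+o(1).
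\]
By Lemma~\ref{lem:H}, $\Rt(\mc E)\le\Rt(\mc F\ox\mc H)\le x_2+o(1)$.

For the lower bounds, Alice feeds uniform symbols to the first factor and halves of maximally entangled states to the next two, for $n$ uses. For each of these factors Bob reports the string of added bits, by its index in the typical set. Both parties include the string in their output. Its entropy and its cost agree up to $o(n)$, so this does not affect the net rate.

With probability tending to one, they now know $t_in-o(n)$ positions at which factor $i$ acted unmodified. On these they run the single-use protocols, each of net yield $\log d$. The first two factors need only back communication, so $\Rb(\mc E)\ge x_1$. Including the third gives $\Rt(\mc E)\ge x_2$. For small $\eta$, all four quantities are within $\delta$ of their targets, which proves the theorem.

\subsection{Specific example}\label{sec:example}

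It remains to prove Proposition~\ref{prop:eg}. In prime power dimension $u$ there are $u+1$ explicit mutually unbiased bases \cite{WF}. For any $k$ of them and any state $\rho$, the outcome probabilities $p(x|y)$ satisfy \cite{WYM}
\begin{equation}\label{MUB}
\sum_{y=1}^k\sum_xp(x|y)^2\le1+\frac{k-1}u .
\end{equation}
This is Bessel's inequality for $\rho-1/u$, since traceless operators diagonal in different unbiased bases are orthogonal.

Take $d^2+1$ mutually unbiased bases $\{\ket{e^g_{h,m}}\}_{h,m\in[d]}$ of $\mathbb C^{d^2}$, indexed by $g$. Take also $d$ mutually unbiased bases $\{\ket{f^h_m}\}_{m\in[d]}$ of $\mathbb C^d$, indexed by $h$. Define
\[
\mc F_d(\rho)=\frac1{d^2+1}\sum_{g,h,m}\bra{e^g_{h,m}}\rho\ket{e^g_{h,m}}\;\proj g\ox\proj{f^h_m}.
\]
The protocol for $\mc T$ applies unchanged: Bob announces $g$, Alice announces $h$, and both learn $m$. The entropy bound for $\mc T$ also applies, now with pure output states. Hence $\Rt(\mc F_d)=I(\mc F_d)=\log d$.

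Present $\mc F_d$ with flag $g$ and uniform $q(h,m)$. Jensen's inequality and (\ref{MUB}) for the input bases give
\[
\kappa\le\max_\rho\log\Big(\frac{d^2}{d^2+1}\sum_{g,h,m}\bra{e^g_{h,m}}\rho\ket{e^g_{h,m}}^2\Big)
\le\log\frac{2d^2}{d^2+1}<1 .
\]
For the output bases, (\ref{MUB}) gives
\[
\gamma_1(g)=\max_\rho\sum_{h,m}\bra{f^h_m}\rho\ket{f^h_m}^2\le2-\frac1d,
\]
so $\beta_1<1$. Theorem~\ref{thm:back} with $s=1$ yields $\Rb(\mc F_d)<2$.

\section{Conclusion}

When auxiliary forward bits are deducted from the rate, they never improve feedback-assisted communication. They can, however, raise the randomness distribution capacity from nearly zero to nearly the logarithm of the dimension, because a short message from Alice tells Bob how to measure. For entanglement-breaking channels of unrestricted dimension, the order $0\le C\le\Rb\le\Rt\le I$ is, up to closure, the only constraint on these four quantities.

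For general channels there is a further gap, between $C$ and $\Cb$. We have not determined whether it too can be prescribed independently. Our upper bounds are weak converses, and we do not know whether the $\log\log N$ terms in Theorem~\ref{thm:gap} are necessary.

\begin{thebibliography}{99}
\bibitem{GMW} R.~Garc\'ia-Patr\'on, W.~Matthews and A.~Winter, ``Quantum enhancement of randomness distribution,'' arXiv:1610.05190, 2016.
\bibitem{SS} G.~Smith and J.~A. Smolin, ``Extensive nonadditivity of privacy,'' \emph{Phys. Rev. Lett.} 103, 120503, 2009.
\bibitem{BN} G.~Bowen and R.~Nagarajan, ``On feedback and the classical capacity of a noisy quantum channel,'' \emph{IEEE Trans. Inf. Theory} 51, 320--324, 2005.
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography, part II: CR capacity,'' \emph{IEEE Trans. Inf. Theory} 44, 225--240, 1998.
\bibitem{DW04} I.~Devetak and A.~Winter, ``Distilling common randomness from bipartite quantum states,'' \emph{IEEE Trans. Inf. Theory} 50, 3183--3196, 2004.
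\bibitem{DHLST} D.~P. DiVincenzo, M.~Horodecki, D.~W. Leung, J.~A. Smolin and B.~M. Terhal, ``Locking classical correlations in quantum states,'' \emph{Phys. Rev. Lett.} 92, 067902, 2004.
\bibitem{HLSW} P.~Hayden, D.~Leung, P.~W. Shor and A.~Winter, ``Randomizing quantum states: constructions and applications,'' \emph{Commun. Math. Phys.} 250, 371--391, 2004.
\bibitem{FHS} O.~Fawzi, P.~Hayden and P.~Sen, ``From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking,'' \emph{J. ACM} 60, 2013; arXiv:1010.3007.
\bibitem{BDSS} C.~H. Bennett, I.~Devetak, P.~W. Shor and J.~A. Smolin, ``Inequalities and separations among assisted capacities of quantum channels,'' \emph{Phys. Rev. Lett.} 96, 150502, 2006.
\bibitem{LRWW} L.~Lami, B.~Regula, X.~Wang and M.~M. Wilde, ``Upper bounds on the distillable randomness of bipartite quantum states,'' arXiv:2212.09073, 2022.
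\bibitem{Wilde} M.~M. Wilde, ``Entanglement-of-formation potentials for feedback-assisted classical communication and randomness distillation,'' arXiv:2610.04831, 2026.
\bibitem{DQSW} D.~Ding, Y.~Quek, P.~W. Shor and M.~M. Wilde, ``Entropy bound for the classical capacity of a quantum channel assisted by classical feedback,'' arXiv:1902.02490, 2019.
\bibitem{DKQ} D.~Ding, S.~Khatri, Y.~Quek, P.~W. Shor, X.~Wang and M.~M. Wilde, ``Bounding the forward classical capacity of bipartite quantum channels,'' arXiv:2010.01058, 2020.
\bibitem{DLT} D.~P. DiVincenzo, D.~W. Leung and B.~M. Terhal, ``Quantum data hiding,'' \emph{IEEE Trans. Inf. Theory} 48, 580--598, 2002.
\bibitem{ML} F.~A. Mele and L.~Lami, ``Optimising quantum data hiding,'' arXiv:2510.03538, 2025.
\bibitem{King} C.~King, ``Maximal $p$-norms of entanglement breaking channels,'' \emph{Quantum Inf. Comput.} 3, 186--190, 2003.
\bibitem{AdC} C.~Adami and N.~J. Cerf, ``von Neumann capacity of noisy quantum channels,'' \emph{Phys. Rev. A} 56, 3470--3483, 1997.
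\bibitem{Shor} P.~W. Shor, ``Additivity of the classical capacity of entanglement-breaking quantum channels,'' \emph{J. Math. Phys.} 43, 4334--4340, 2002.
\bibitem{DW03} I.~Devetak and A.~Winter, ``Classical data compression with quantum side information,'' \emph{Phys. Rev. A} 68, 042301, 2003.
\bibitem{Winter} A.~Winter, ``Coding theorem and strong converse for quantum channels,'' \emph{IEEE Trans. Inf. Theory} 45, 2481--2485, 1999.
\bibitem{WF} W.~K. Wootters and B.~D. Fields, ``Optimal state-determination by mutually unbiased measurements,'' \emph{Ann. Phys.} 191, 363--381, 1989.
\bibitem{WYM} S.~Wu, S.~Yu and K.~M{\o}lmer, ``Entropic uncertainty relation for mutually unbiased bases,'' \emph{Phys. Rev. A} 79, 022104, 2009.
\end{thebibliography}

\end{document}
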